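\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\sgn}{{\rm sgn}\,}
\newcommand{\diag}{{\rm diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cP}{{\cal P}}
\newcommand{\ot}{\otimes}
\newcommand{\wt}{\widetilde}
\newcommand{\lu}{\langle}
\newcommand{\pu}{\rangle}
\newcommand{\eoproof}{\hfill$\square$\vspace{1.5ex}}

\begin{document}

\title{Symmetries of the Hopcroft, Laderman and Pan algorithms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, by elementary linear algebra, of Burichenko's theorem
that the matrix multiplication algorithms of Hopcroft and Laderman have
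automorphism groups $S_3\times Z_2$ and $S_4$. The same method applies to
Pan's algorithm for $2m\times2m$ matrices, for which Burichenko announced
the group $S_m\times Z_2\times S_3$. We prove this statement for the
balanced form of the algorithm, and find the group for the unbalanced
forms as well.
\end{abstract}

\section{Introduction}

A fast algorithm for multiplying matrices is a short decomposition of a
certain tensor. Burichenko~\cite{Bur} proposed to study such decompositions
through their symmetries, and computed the symmetry groups of some classical
ones. The purpose of this work is to obtain his main theorem by a simpler
argument.

\subsection{Algorithms and their automorphisms}

Let $K$ be a field and $M_{mn}$ the space of $m\times n$ matrices over $K$.
We write $e_i$ for the standard columns, $e^j$ for the standard rows, and
$e_{ij}=e_ie^j$. An {\em algorithm} of format $(m,n,p)$ is a finite set
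$\cA$ of nonzero tensors $x\ot y\ot z$, called its {\em terms}, with sum
$$ t=\lu m,n,p\pu=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}
\ \in\ M_{mn}\ot M_{np}\ot M_{pm}. $$
A linear transformation of this space is {\em decomposable} if it permutes
the three factors and applies a linear isomorphism to each of them.
The group $\Aut(\cA)$ consists of the decomposable transformations that map
$\cA$ onto itself. Its elements of the form $A\ot B\ot C$ make up a subgroup
$\Aut(\cA)_0$.

\subsection{The result and earlier work}

Let $\cH$ be the Hopcroft algorithm \cite{HK,HM}, of format $(3,2,3)$ and
length 15, and $\cL$ the Laderman algorithm \cite{Lad}, of format $(3,3,3)$
and length 23. Let $\cP_{2m}$ be Pan's trilinear aggregation algorithm
\cite{Pan1,Pan2}, of format $(n,n,n)$ and length $(n^3-4n)/3+6n^2$, where
$n=2m\geq4$. We take it in its balanced form, which is defined when
${\rm char}\,K\ne3$ (see Remark~1). All three are written out below.

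\begin{theorem}[{\cite[Theorem 1.1]{Bur}}]\label{th:main}
Over every field for which the algorithm is defined,
$$ \Aut(\cH)\cong S_3\times Z_2,\qquad \Aut(\cL)\cong S_4,\qquad
\Aut(\cP_{2m})\cong S_m\times Z_2\times S_3. $$
\end{theorem}

The proof for $\cH$ and $\cL$ in \cite{Bur} has three parts. The longest
finds the isotropy group of $t$, by classifying the maps that preserve
certain invariants of spaces of matrices. (This group goes back to
de~Groote~\cite{dG} and others. The shorter treatment in \cite{Bur2} relies
on the classification of rank one preservers.) The second part identifies
a group of symmetries by generators and relations and computes its orbits.
The third excludes other symmetries by means of multisets of tensor
projections.

Later Sedoglavic~\cite{Sed} built $\cL$ from Strassen's algorithm using a
Klein four-group. Ballard, Ikenmeyer, Landsberg and Ryder~\cite{BILR} wrote
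$\cL$ in a cyclically invariant form, as a union of five orbits. They also
pointed out that, once the isotropy group is known, incidence graphs shorten
the determination of such automorphism groups.

Here we obtain the isotropy group by evaluating one identity at one vector.
We then index the terms of each algorithm so that the symmetries become
substitutions of indices. Finally, the terms having matrix units as factors
force every element of $\Aut(\cA)_0$ to be given by monomial matrices, and
these are found at once. No preserver theorem, group presentation, multiset
or graph is needed.

\subsection{Some remarks}

{\bf Remark 1.} The statement on $\cP_{2m}$ is only announced in \cite{Bur}.
The algorithm is not written out there, and the proof is deferred to a
second part which, to our knowledge, has not appeared. So we must fix the
definition. In Pan's construction certain products can be subtracted in any
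of three groups of correction terms. We share them out with weights
$\lambda_0+\lambda_1+\lambda_2=1$, and call the algorithm {\em balanced} if
all the weights are $1/3$. Proposition~\ref{pr:pan} gives the group for all
weights and all fields. The announced group occurs exactly in the balanced
case.

We reconstructed the formulae of Section~\ref{sec:pan} from our recollection
of Pan's construction and have not collated them with his printed text.
We therefore prove that they give an algorithm of the stated length. As we
recall it, Pan's own choice of weights is $(1,0,0)$, and for that choice the
group is $S_m\times Z_2\times Z_2$.

\medskip
{\bf Remark 2.} The symmetries of $\cH$ and $\cL$, and the idea of sorting
terms by the ranks of their factors, are Burichenko's. A basis in which $\cL$
is cyclically invariant was found in \cite{BILR}; our formulae are a
parametrized version of that form. The proof of Proposition~\ref{pr:iso}
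adapts to rectangular matrices the device of the well-known short proof of
the Skolem--Noether theorem for matrix algebras; see \cite{Sem}.

\medskip
{\bf Structure of the work.} Section~\ref{sec:iso} deals with the isotropy
group. Sections \ref{sec:lad}, \ref{sec:hop} and \ref{sec:pan} treat the
three algorithms and are independent of each other.

\section{The isotropy group of $\lu m,n,p\pu$}\label{sec:iso}

For invertible matrices $a,b,c$ of sizes $m,n,p$ put
$$ T(a,b,c)(x\ot y\ot z)=axb^{-1}\ot byc^{-1}\ot cza^{-1}. $$
This map does not change when $a$, $b$, $c$ are multiplied by nonzero
scalars.

\begin{prop}\label{pr:iso}
An invertible map $A\ot B\ot C$ fixes $t$ if and only if it is of the form
$T(a,b,c)$.
\end{prop}
{\em Proof.} Identify each matrix space with its dual by declaring the
matrix units orthonormal. Then $t$ is the trilinear form $\Tr(xyz)$. The
adjoint of $T(a,b,c)$ is $T(a^\top,b^\top,c^\top)$. So, passing to adjoints,
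we have to show that the invertible solutions of
\begin{equation}\label{f:tr}
\Tr\bigl(A(x)B(y)C(z)\bigr)=\Tr(xyz)
\end{equation}
are $A(x)=axb^{-1}$, $B(y)=byc^{-1}$, $C(z)=cza^{-1}$. These are clearly
solutions.

Conversely, assume (\ref{f:tr}). Define an invertible map $D$ on $M_{mp}$ by
$\Tr(D(w)C(z))=\Tr(wz)$. Then $A(x)B(y)=D(xy)$. Choose a column $v$ with
$D(e_{11})v\ne0$, and define square matrices $a\neq0$ and $b$ by
$$ au=D(ue^1)v\quad(u\in K^m),\qquad bs=B(se^1)v\quad(s\in K^n). $$
For all $x$ and $s$ we have
$$ A(x)\,bs=A(x)B(se^1)v=D(xse^1)v=axs. $$
If $bs=0$, then $axs=0$ for all $x$, and so $s=0$. Hence $b$ is invertible
and $A(x)=axb^{-1}$. Since $A$ is onto, $a$ is invertible too.

Now $xb^{-1}B(y)=a^{-1}D(xy)$. Take $x=e_1r$, where $r$ is any row, and
compare first rows. We get $rb^{-1}B(y)=ryc'$, where $c'$ is the matrix of
the linear map $w\mapsto e^1a^{-1}D(e_1w)$ on rows of length $p$. Thus
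$B(y)=byc'$, and $c'$ is invertible because $B$ is. Put $c=(c')^{-1}$. Then
(\ref{f:tr}) reads $\Tr(xy\cdot c^{-1}C(z)a)=\Tr(xyz)$. The products $xy$
span $M_{mp}$, so $C(z)=cza^{-1}$.
\eoproof

Thus every element of $\Aut(\cA)_0$ is some $T(a,b,c)$. Two automorphisms
that permute the factors in the same way differ by an element of
$\Aut(\cA)_0$. Hence the index of this subgroup is at most 6, and at most 2
for the format $(3,2,3)$.

We shall use the following obvious facts without further comment. A term
determines its three factors up to scalars. The triple of their ranks, called
the {\em type} of the term, is preserved by $T(a,b,c)$. If $a$ and $b$ are
monomial matrices, then $x\mapsto axb^{-1}$ moves the {\em support} of $x$
(the set of positions of its nonzero entries) by the corresponding
permutations of rows and columns. If $a=\diag(a_i)$ and $b$ are diagonal and
$axb^{-1}$ is proportional to $x$, then $a_i=a_j$ whenever some column of $x$
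has nonzero entries in rows $i$ and $j$.

For a square format and a diagonal matrix $\eps$ with diagonal entries
$\pm1$, put $x^*=\eps x^\top\eps$ and
\begin{equation}\label{f:rt}
\rho(x\ot y\ot z)=z\ot x\ot y,\qquad
\theta(x\ot y\ot z)=y^*\ot x^*\ot z^*.
\end{equation}
Then $\rho^3=\theta^2=1$, $\ \theta\rho=\rho^{-1}\theta$, and
$\rho\,T(a,b,c)\rho^{-1}=T(c,a,b)$.

\section{Automorphisms of the Laderman algorithm}\label{sec:lad}

\subsection{The algorithm}

Label rows and columns by $0,+,-$, and let $\alpha,\beta,\gamma$ denote
signs. Put
$$ u_{\alpha\beta}=e_{\alpha\beta}-e_{0\beta},\qquad
v_{\alpha\beta}=e_{\alpha\beta}+e_{\alpha0},\qquad
h_{\alpha\beta}=e_{0\beta}-e_{\alpha0}-e_{\alpha\beta}, $$
$$ s_\gamma=e_{00}+\sum_{\alpha\beta=\gamma}h_{\alpha\beta},\qquad
w_\gamma=e_{0\gamma}\ot e_{\gamma0}\ot s_\gamma. $$
For $f\in\{e,u,v,h\}$ write
$[f]_{\alpha\beta\gamma}=f_{\alpha\beta}\ot f_{\beta\gamma}\ot
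f_{\gamma\alpha}$. The 23 terms of $\cL$ are
\begin{gather*}
e_{00}\ot e_{00}\ot e_{00};\qquad
[e]_{\alpha\beta\gamma}\quad(\alpha\beta\gamma=-);\\
[u]_{\alpha\beta\gamma},\ \ [v]_{\alpha\beta\gamma},\ \
[h]_{\alpha\beta\gamma}\quad(\alpha\beta\gamma=+);\qquad
w_\gamma,\ \ \rho w_\gamma,\ \ \rho^2w_\gamma.
\end{gather*}

This is Laderman's list $t_1,\dots,t_{23}$ (see \cite[\S5.1]{Bur}) after the
change of basis $T(1,\,e_{12}+e_{21}+e_{33},\,\diag(-1,1,1))$, which merely
conjugates the automorphism group. Explicitly, interchange columns 1 and 2
of $x$ and rows 1 and 2 of $y$, negate the first column of $y$ and the first
row of $z$, and rename $1,2,3$ as $0,+,-$. For instance,
$t_2=(e_{11}-e_{21})\ot(e_{22}-e_{12})\ot(e_{12}+e_{22})$ becomes
$(-u_{++})\ot(-u_{++})\ot u_{++}=[u]_{+++}$. The complete correspondence is
$t_{19}=e_{00}\ot e_{00}\ot e_{00}$ and
$$
\begin{array}{c|cccc}
\alpha\beta\gamma & {+}{+}{+} & {+}{-}{-} & {-}{+}{-} & {-}{-}{+}\\ \hline
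{[u]_{\alpha\beta\gamma}} & t_2 & t_{17} & t_8 & t_{13}\\
{[v]_{\alpha\beta\gamma}} & t_5 & t_{18} & t_9 & t_{15}\\
{[h]_{\alpha\beta\gamma}} & t_4 & t_{16} & t_7 & t_{12}\\
{[e]_{-\alpha,-\beta,-\gamma}} & t_{23} & t_{22} & t_{20} & t_{21}
\end{array}
\qquad
\begin{array}{c|cc}
\gamma & + & -\\ \hline
w_\gamma & t_6 & t_{14}\\
\rho w_\gamma & t_1 & t_{10}\\
\rho^2w_\gamma & t_3 & t_{11}
\end{array}
$$
The matrices $h_{\alpha\beta}$ have rank 2, the $s_\gamma$ have rank at least
2, and all other factors have rank 1.

\subsection{A subgroup of $\Aut(\cL)$}

For a sign $\lambda$ let $\sigma_\lambda$ be the permutation matrix that
fixes $e_0$ and sends $e_\alpha$ to $e_{\lambda\alpha}$. The four-group
$$ V=\{T(\sigma_\lambda,\sigma_\mu,\sigma_\nu)\mid\lambda\mu\nu=+\} $$
is normalized by $\rho$. Take $\eps=\diag(-1,1,1)$ in (\ref{f:rt}).

\begin{lemma}\label{l:lad}
The group $\lu V,\rho,\theta\pu$ preserves $\cL$ and induces all 24
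permutations of the four terms $[h]_{\alpha\beta\gamma}$.
\end{lemma}
{\em Proof.} The term $e_{00}\ot e_{00}\ot e_{00}$ is fixed. The elements of
$V$ act by
$[f]_{\alpha\beta\gamma}\mapsto[f]_{\lambda\alpha,\mu\beta,\nu\gamma}$ and
$w_\gamma\mapsto w_{\mu\gamma}$, and
$\rho[f]_{\alpha\beta\gamma}=[f]_{\gamma\alpha\beta}$. Next,
$$ e_{\alpha\beta}^*=e_{\beta\alpha},\quad
e_{0\gamma}^*=-e_{\gamma0},\quad
u_{\alpha\beta}^*=v_{\beta\alpha},\quad
h_{\alpha\beta}^*=h_{\beta\alpha},\quad s_\gamma^*=s_\gamma. $$
So $\theta$ fixes $w_\gamma$, and on the terms $[f]_{\alpha\beta\gamma}$ it
interchanges $\alpha$ with $\gamma$ and $u$ with $v$. The terms
$\rho^{\pm1}w_\gamma$ are permuted as well, because $V$ is normalized by
$\rho$ and $\theta\rho=\rho^{-1}\theta$.

Finally, $V$ is transitive on the four terms $[h]_{\alpha\beta\gamma}$, while
$\lu\rho,\theta\pu$ fixes $[h]_{+++}$ and induces all permutations of the
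other three.
\eoproof

\subsection{The full group $\Aut(\cL)$}

\begin{prop}
$\Aut(\cL)=\lu V,\rho,\theta\pu\cong S_4$.
\end{prop}
{\em Proof.} Let $g=T(a,b,c)\in\Aut(\cL)_0$. By their type, $w_+$ and $w_-$
are permuted by $g$. Their first factors show that $a$ preserves the line
$\lu e_0\pu$. Their second factors show that $b$ permutes the lines
$\lu e_+\pu$ and $\lu e_-\pu$. Conjugating $g$ by powers of $\rho$, we see
that each of $a,b,c$ has both properties. So, up to diagonal factors,
$a,b,c$ are some $\sigma_\lambda,\sigma_\mu,\sigma_\nu$.

The terms $[h]_{\alpha\beta\gamma}$ are the only ones of type $(2,2,2)$, and
they are distinguished by the supports of their factors. Hence
$g[h]_{+++}=[h]_{\lambda\mu\nu}$, and $\lambda\mu\nu=+$. After multiplying
$g$ by an element of $V$ we may assume that $a,b,c$ are diagonal. Then $g$
fixes every term $[h]_{\alpha\beta\gamma}$. Column $\beta$ of
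$h_{\alpha\beta}$ gives $a_0=a_\alpha$, so $a$ is scalar. By cyclic symmetry
$b$ and $c$ are scalar, and $g=1$.

Thus $\Aut(\cL)_0=V$ and $|\Aut(\cL)|\leq24$. Lemma~\ref{l:lad} completes the
proof.
\eoproof

\section{Automorphisms of the Hopcroft algorithm}\label{sec:hop}

\subsection{The algorithm}

Put
$$ v_1=\begin{pmatrix}0\\1\end{pmatrix},\quad
v_2=\begin{pmatrix}-1\\-1\end{pmatrix},\quad
v_3=\begin{pmatrix}1\\0\end{pmatrix},\quad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad r_i=v_i^\top J. $$
Thus $r_1=(-1,0)$, $r_2=(1,-1)$, $r_3=(0,1)$. Let $ijk$ run over the
permutations of $123$, and let $\eta$ be the sign of $ijk$. Note that
$v_1+v_2+v_3=0$, $r_iv_i=0$ and $r_iv_j=\eta$. The 15 terms of $\cH$ are
\begin{align*}
P_{ijk}&=\eta\; e_ir_j\ot v_ke^i\ot(e_{ii}-e_{ki}-e_{ij}),\\
Q_{ijk}&=\eta\,(e_i+e_j)r_i\ot v_j(e^i+e^j)\ot e_{ji},\\
R_{ijk}=R_{jik}&=\eta\,(e_ir_j-e_jr_i)\ot(v_ie^j-v_je^i)\ot(e_{ij}-e_{ji}).
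\end{align*}
No change of basis is involved. In the numbering of \cite[\S6.1]{Bur} they
are
$$
\begin{array}{c|cccccc}
ijk&123&132&213&231&312&321\\ \hline
P_{ijk}&t_1&t_2&t_3&t_4&t_5&t_6\\
Q_{ijk}&t_7&t_{15}&t_9&t_{12}&t_{14}&t_{10}\\
R_{ijk}&t_8&t_{13}&t_8&t_{11}&t_{13}&t_{11}
\end{array}
$$

\subsection{The group $\Aut(\cH)$}

For $\sigma\in S_3$ let $\wt\sigma$ be the permutation matrix. Since the
$v_i$ span $K^2$ with the single relation $v_1+v_2+v_3=0$, there is a matrix
$b_\sigma\in GL_2(K)$ with $b_\sigma v_i=v_{\sigma i}$. Put
$$ \Phi_\sigma=T(\wt\sigma,b_\sigma,\wt\sigma),\qquad
\Psi(x\ot y\ot z)=y^\top J\ot J^{-1}x^\top\ot z^\top. $$

\begin{prop}
$\Aut(\cH)=\{\Phi_\sigma\mid\sigma\in S_3\}\times\lu\Psi\pu\cong
S_3\times Z_2$.
\end{prop}
{\em Proof.} Evaluating on the $v_j$ gives
$r_ib_\sigma^{-1}=(\sgn\sigma)\,r_{\sigma i}$. So $\Phi_\sigma$ simply
applies $\sigma$ to the subscripts of $P_{ijk}$, $Q_{ijk}$, $R_{ijk}$.
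Further, $J^{-1}r_j^\top=-v_j$. Hence, for any columns $f,f'$ and any $j,k$,
$$ \Psi(fr_j\ot v_kf'^\top\ot z)=-f'r_k\ot v_jf^\top\ot z^\top. $$
This formula shows that $\Psi$ is an involution commuting with all
$\Phi_\sigma$, and that
$$ \Psi:\quad P_{ijk}\mapsto P_{ikj},\quad Q_{ijk}\mapsto Q_{jik},\quad
R_{ijk}\mapsto R_{ijk}. $$
As $S_3$ has trivial centre, we have found a subgroup $S_3\times Z_2$. It
remains to show that $|\Aut(\cH)_0|\leq6$.

Let $g=T(a,b,c)\in\Aut(\cH)_0$. The six terms $Q_{ijk}$ are the only ones
whose third factor has rank 1, so $g$ permutes them. These third factors are
the matrix units $e_{ji}$, $i\ne j$; therefore $a$ and $c$ are monomial.
After multiplying $g$ by some $\Phi_\sigma$ we may assume that it fixes
$$ Q_{123}=(e_1+e_2)r_1\ot v_2(e^1+e^2)\ot e_{21}. $$
Then the permutations underlying $a$ and $c$ preserve $\{1,2\}$, and they fix
$1$ and $2$, respectively. So $a$ and $c$ are diagonal, and the third factors
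show that $g$ fixes every $Q_{ijk}$. Consequently all $e_i+e_j$ are
eigenvectors of $a$ and of $c^\top$, and $v_1,v_2,v_3$ are eigenvectors of
$b$. Hence $a,b,c$ are scalar and $g=1$.
\eoproof

\section{Automorphisms of the Pan algorithm}\label{sec:pan}

\subsection{The algorithm}

Let $n=2m$, $m\geq2$, and label rows and columns by $\pm1,\dots,\pm m$. The
letters $i,j,k,l$ range over $1,\dots,m$. For a triple of signs $s=(p,q,r)$
write $s'=(r,p,q)$ and $s''=(q,r,p)$. A triple $(i,j,k)$ is {\em admissible}
unless $i=j=k$. Put $E^s_{ij}=qr\,e_{pi,qj}$ and, for admissible triples,
\begin{align*}
F^s_{ijk}&=E^s_{ij}+E^{s'}_{jk}+E^{s''}_{ki}
=qr\,e_{pi,qj}+pq\,e_{rj,pk}+rp\,e_{qk,ri},\\
A^s_{ijk}&=F^s_{ijk}\ot F^{s'}_{ijk}\ot F^{s''}_{ijk}.
\end{align*}
The tensors $A^s_{ijk}$ are the {\em aggregates}. Note that
$A^s_{ijk}=A^{s'}_{jki}$ and $\rho A^s_{ijk}=A^{s''}_{ijk}$.

For $\kappa\in K$ define the {\em corrections}
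$C^s_{ij}(\kappa)=E^s_{ij}\ot E^{s'}_{ij}\ot G$, where
\begin{equation}\label{f:G}
G=\delta_{ij}\,d_s\,e_{pi,pi}
-\sum_{k:\ (i,j,k)\ {\rm admissible}}
\bigl(E^s_{jk}+E^{s'}_{ki}+\kappa E^{s''}_{ij}\bigr).
\end{equation}
Here $d_s=\kappa$ if $p=q=r$, $\ d_s=-1$ if $q=r=-p$, and $d_s=0$ if
$q\ne r$. The first two factors of $C^s_{ij}(\kappa)$ are, up to sign,
\begin{equation}\label{f:units}
e_{pi,qj}\quad\text{and}\quad e_{ri,pj}.
\end{equation}

Let $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in K^3$ have sum 1. The set
$\cP(\lambda)$ consists of all aggregates and all tensors
$\rho^\nu C^s_{ij}(\lambda_\nu)$, $\nu=0,1,2$. The balanced algorithm is
$\cP_{2m}=\cP(\frac13,\frac13,\frac13)$.

\begin{lemma}\label{l:ranks}
1) The matrix $F^s_{ijk}$ has rank at least 2. Its support determines the
label $(s;i,j,k)$ up to the substitution $(s;i,j,k)\mapsto(s';j,k,i)$.

2) The matrix $G$ has at least two nonzero entries. If $q\ne r$, its rank is
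at least 2.
\end{lemma}
{\em Proof.} 1) The pairs $(i,j),(j,k),(k,i)$ are distinct, so there are
exactly three nonzero entries. In a matrix of rank 1 they would lie in one
row or one column, forcing $i=j=k$. The three pairs determine $(i,j,k)$ up to
rotation, and then the signs of the positions determine $s$.

2) Apart from position $(qi,rj)$, the support of $G$ lies in row $pj$ and
column $pi$. Take $k\ne i$ and $l\ne j$. The entries at $(pj,qk)$ and
$(rl,pi)$ are $-qr$ and $-pq$. If $q\ne r$, the entry at $(rl,qk)$ is zero,
which gives a nonzero $2\times2$ minor.
\eoproof

The next proposition is Pan's identity; it only serves to justify the
definition.

\begin{prop}
$\cP(\lambda)$ is an algorithm of length $(n^3-4n)/3+6n^2$.
\end{prop}
{\em Proof.} By Lemma~\ref{l:ranks} and (\ref{f:units}) there are
$8(m^3-m)/3$ aggregates and $24m^2$ other terms. This is the stated length.

Expand each aggregate into 27 products. Every factor of a product carries
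one of the subscripts $ij$, $jk$, $ki$. The substitution in
Lemma~\ref{l:ranks} rotates these subscripts. So we may keep only the
products whose first factor carries $ij$, provided that we sum over all $s$
and all admissible $(i,j,k)$. Two of them have three different subscripts:
$$ E^s_{ij}\ot E^{s''}_{jk}\ot E^{s'}_{ki}
=e_{pi,qj}\ot e_{qj,rk}\ot e_{rk,pi}
\qquad\text{and}\qquad E^s_{ij}\ot E^s_{ki}\ot E^s_{jk}. $$
The former sum to the part $t'$ of $t$ with admissible $(i,j,k)$. The latter
cancel under $r\mapsto-r$. The products in which all subscripts agree, and
those in which only the first two agree, sum respectively to
$$ X=\sum E^s_{ij}\ot E^{s'}_{ij}\ot E^{s''}_{ij},\qquad
Y=\sum E^s_{ij}\ot E^{s'}_{ij}\ot(E^s_{jk}+E^{s'}_{ki}). $$
By cyclic symmetry the sum of all aggregates is $t'+X+(1+\rho+\rho^2)Y$.

On the other hand, $t=t'+Z+(1+\rho+\rho^2)W$, where
$$ Z=\sum_{p,i}e_{pi,pi}\ot e_{pi,pi}\ot e_{pi,pi},\qquad
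W=\sum_{p,i}e_{pi,-pi}\ot e_{-pi,pi}\ot e_{pi,pi}. $$
By (\ref{f:G}), $\sum_{s,i,j}C^s_{ij}(\kappa)=\kappa(Z-X)+W-Y$. Since $\rho$
fixes $X$ and $Z$, and the weights have sum 1, the terms of $\cP(\lambda)$
add up to $t$.
\eoproof

\subsection{The evident symmetries}

Let $(\pi,\eta)\in S_m\times\{\pm1\}$ act on the labels by
$pi\mapsto\eta p\,\pi(i)$, and let $\wt\sigma$ be the corresponding
permutation matrix. The maps $T(\wt\sigma,\wt\sigma,\wt\sigma)$ form a group
$N\cong S_m\times Z_2$. They replace $E^s_{ij}$ by
$E^{\eta s}_{\pi(i)\pi(j)}$, and so they preserve $\cP(\lambda)$.

In (\ref{f:rt}) take $\eps$ with $\eps e_{pi}=p\,e_{pi}$, and put
$S=\lu\rho,\theta\pu\cong S_3$. This group commutes with $N$, because
$\wt\sigma\eps=\pm\eps\wt\sigma$. Since $S$ has trivial centre,
$NS=N\times S$. For $u=(p,r,q)$ we have $d_u=d_s$ and
$$ (E^s_{ij})^*=E^{u'}_{ji},\qquad (E^{s'}_{ij})^*=E^{u}_{ji},\qquad
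(E^{s''}_{ij})^*=E^{u''}_{ji}. $$
Hence $\theta A^s_{ijk}=A^u_{jik}$ and
$\theta C^s_{ij}(\kappa)=C^u_{ji}(\kappa)$. It follows that
$$ \rho\,\cP(\lambda)=\cP(\lambda_2,\lambda_0,\lambda_1),\qquad
\theta\,\cP(\lambda)=\cP(\lambda_0,\lambda_2,\lambda_1). $$
Thus $S$ acts as the symmetric group on the three weights. Let $S_\lambda$ be
the stabilizer of $\lambda$.

\subsection{The full group $\Aut(\cP(\lambda))$}

\begin{lemma}\label{l:pan}
If $g=T(a,b,c)$ maps $\cP(\lambda)$ onto $\cP(\mu)$, then $g\in N$ and
$\lambda=\mu$.
\end{lemma}
{\em Proof.} The hypothesis is preserved, with rotated weights, when $g$ is
conjugated by $\rho$. So whatever we prove for $a,b,c$ also holds for their
cyclic shifts.

By Lemma~\ref{l:ranks}, a term $C^s_{ij}(\lambda_0)$ with $r=-q$ has type
$(1,1,\geq2)$, and every term of $\cP(\mu)$ of such a type is an unshifted
correction. So $g$ takes the pair $e_{pi,qj}$, $e_{-qi,pj}$ to a pair of the
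form (\ref{f:units}), up to scalars. Here $p,q,i,j$ are arbitrary. In
particular $a$ is monomial, and hence so are $b$ and $c$. Let
$\alpha,\beta,\gamma$ be the underlying permutations. The image of our pair
is $e_{\alpha(pi),\beta(qj)}$, $e_{\beta(-qi),\gamma(pj)}$. Comparison with
(\ref{f:units}) gives
$$ |\alpha(pi)|=|\beta(-qi)|,\qquad \sgn\alpha(pi)=\sgn\gamma(pj)
\qquad\text{for all }p,q,i,j. $$
So $|\alpha(pi)|$ depends only on $i$, and $\sgn\alpha(pi)$ only on $p$. That
is, $\alpha\in S_m\times\{\pm1\}$. The same equalities and their cyclic
shifts give $\alpha=\beta=\gamma$.

After multiplying $g$ by an element of $N$ we may assume that $a,b,c$ are
diagonal. The aggregates are the only terms with no factor of rank 1, and
they are determined by supports. Therefore $g$ fixes each of them. For
$i\ne j$ and $s=(p,p,r)$, column $pj$ of $F^s_{ijj}$ has nonzero entries in
rows $pi$ and $rj$. So $a_{pi}=a_{rj}$ for all $i\ne j$ and all signs, and
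$a$ is scalar. Likewise $b$ and $c$ are scalar. This proves that $g\in N$.

Now $\cP(\lambda)=\cP(\mu)$, whence
$C^s_{ij}(\lambda_\nu)=C^s_{ij}(\mu_\nu)$. For $q\ne r$ formula (\ref{f:G})
gives $(m-\delta_{ij})(\lambda_\nu-\mu_\nu)=0$. As $m$ and $m-1$ are not both
zero in $K$, we get $\lambda=\mu$.
\eoproof

\begin{prop}\label{pr:pan}
$\Aut(\cP(\lambda))=N\times S_\lambda$. In particular,
$\Aut(\cP_{2m})\cong S_m\times Z_2\times S_3$.
\end{prop}
{\em Proof.} We have seen that $N\times S_\lambda$ preserves $\cP(\lambda)$.
Conversely, let $g\in\Aut(\cP(\lambda))$, and choose $h\in S$ permuting the
factors as $g$ does. Then $h^{-1}g$ maps $\cP(\lambda)$ onto $\cP(\mu)$,
where $\mu=h^{-1}\lambda$. So it fixes $t$, and by Proposition~\ref{pr:iso}
it is some $T(a,b,c)$. Lemma~\ref{l:pan} gives $h^{-1}g\in N$ and
$h\in S_\lambda$.
\eoproof

This finishes the proof of Theorem~\ref{th:main}.

\end{document}
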